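# Selection and Mutation With a Finite Population Size on Convex Costs: A Discounted Newton Search and Its Critical Population Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—Qi and Palmieri showed that an infinite population under proportional selection and Gaussian mutation performs a modified Newton search on a quadratic cost. This paper determines what a population of $N$ members does. The cost may be any convex function with bounded Hessian, in any dimension $m$, scaled so that a typical mutation changes the fitness by at most a power of $N$. From a Gaussian start, the logarithm of the mean fitness in any fixed generation is given to within $O(\sqrt{\ln N})$ by a recursion of convex programs. This yields a necessary and sufficient population size for the infinite model to hold on the logarithmic scale. On a quadratic cost, the mean follows the Newton recursion with the covariance multiplied by computable discount factors. For quadratics with spectrum bounded above and below, the critical size for a population started at the optimum is found exactly on the exponential scale. It is never below $(2/\sqrt e)^{m/2}\approx1.10^m$. For the spherical cost, with $\ln N=O(m)$ and scaled curvature of order $(\ln N)/m$, the leading order of the log mean fitness is also found at the equilibrium of the finite Markov chain. This formula covers polynomial populations and has a phase transition at the same critical size.**

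## I. Introduction

A common argument for evolutionary search is that a population learns something about the shape of the cost function that a single trajectory cannot. Qi and Palmieri [1] gave this argument a precise form. In their infinite-population model, selection and isotropic mutation alone move the population mean by modified Newton steps on a quadratic cost. The diversity of the population acts as the preconditioner.

They intended the model as a basis for understanding finite populations, for which they expected exact results to be very hard to obtain. They mention an approximate treatment in reports that we have not seen. Two questions therefore remain. How many members does the Newton behavior require? What does the algorithm do with fewer? Related work comes from three directions.

1) *Studies of evolutionary algorithms:* The limit $N\to\infty$ on a fixed problem is well understood [2]–[5], and [3] repairs the limiting argument of [1]. These results bound the error when it is small, with constants depending on the dimension or on the range of the fitness. They do not describe a population that departs from the limit. Such populations have been studied through moment and cumulant approximations [6], [7].

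2) *Studies in Monte Carlo methods:* Selection followed by mutation is a particle filter. It is known that particle filters and diffusion Monte Carlo can need exponentially many particles in high dimension [8], [9]. Chatterjee and Diaconis [10] proved that one importance sampling step needs a sample whose logarithm is a relative entropy, provided the log weights are concentrated. Golowich *et al.* [11] give sufficient conditions for many steps in terms of tails of density ratios. Our martingale estimate uses the truncation idea of [10] and is close to the analysis in [11].

3) *Studies in physics and population genetics:* Optimization under one entropy constraint per level of a tree comes from Derrida's generalized random energy model [12]; see also [13], [14]. In those models the tree is given in advance, whereas here it is produced by selection. Tsimring, Levine and Kessler [15] modeled finite populations by cutting off the density at one individual. The role of ancestral distributions is developed in [16]. The closest rigorous work on the long-run problem is by Desmarais, Schertzer and Talyigás [17]. For a one-dimensional model with a different selection step, they derive a deterministic recursion for logarithmic population profiles. For mutations with exponential tails, they prove local stability of its traveling wave. They leave open the passage to the long-run behavior of the stochastic system.

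4) *Outline of this paper:* Section II states the algorithm and the scaling assumptions. Section III gives the finite-population recursion for convex costs and a fixed number of generations. Section IV derives the critical population size, and Section V treats quadratic costs. Section VI finds the equilibrium on the spherical cost, with time sent to infinity before $N$. The main observation there is that the limiting dynamics preserves order when it is written in terms of exponentially tilted means. Proofs are in the appendices.

## II. Formulation of the Algorithm

We minimize a cost $c:\mathbb R^m\to\mathbb R$ using the fitness $g=e^{-c}$. Lengths are measured in units of the mutation standard deviation $\sigma$, so a Hessian $Q$ below stands for $\sigma^2Q$ in the original units.

**S1:** Draw $x_0^1,\dots,x_0^N$ independently from $f_0=\mathcal N(\mu_0,\Sigma_0)$.

**S2:** (Selection) Choose $N$ parents independently from generation $k$, with probabilities proportional to $g(x_k^i)$.

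**S3:** (Mutation) Add an independent $\mathcal N(0,I)$ vector to each parent to form generation $k+1$. Return to S2.

With $\gamma$ the standard Gaussian density, the infinite-population model is
$$f_{k+1}=\frac{(f_kg)*\gamma}{\int f_kg}.\tag1$$
For $c(x)=\frac12(x-x^*)^TQ(x-x^*)$, Theorem 4 of [1] says that $f_k=\mathcal N(\mu_k,\Sigma_k)$, where
$$\mu_{k+1}=\mu_k-(Q+\Sigma_k^{-1})^{-1}\nabla c(\mu_k),\qquad \Sigma_{k+1}=I+(Q+\Sigma_k^{-1})^{-1}.\tag2$$

Put $\ell=\ln N$ and $\bar g_k=N^{-1}\sum_ig(x_k^i)$. We call $-\ln\bar g_k$ the *load*. The accumulated loads of the finite and infinite populations are
$$\hat A_k=-\sum_{j<k}\ln\bar g_j,\qquad A_k^\infty=-\sum_{j<k}\ln\int f_jg.\tag3$$

Theorems 1–3 assume the following for a constant $K\ge1$.

**(A)** $c$ is twice continuously differentiable and $0\le\nabla^2c(x)\le H$ for all $x$, where the matrix $H$ has $\|H\|\le K$ and $\operatorname{tr}H\le K\ell$.

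**(B)** $0<\Sigma_0\le KI$ and $|\nabla c(\mu_0)|^2\le K\ell$.

These conditions let fitness ratios within a population be as large as fixed powers of $N$. They do not restrict the dimension, and $c$ need not be separable. We write $Y=O_P(y)$ if, for each $\varepsilon>0$, there is $C=C(K,k,\varepsilon)$ such that $\Pr\{|Y|>Cy\}\le\varepsilon$ whenever $N\ge C$.

## III. The Recursive Formula for a Finite Population

Let $P$ be the law of the random walk $(x_0,x_1,\dots)$ with $x_0\sim f_0$ and standard Gaussian increments. For a law $\nu$ on paths, let $\nu_{[j]}$ be the law of $(x_0,\dots,x_j)$. With $D$ denoting relative entropy, define
$$J_j(\nu)=D(\nu_{[j]}\|P_{[j]})+\sum_{i<j}E_\nu\,c(x_i),\tag4$$
with $J_j=\infty$ if the entropy is infinite. The recursion is $A_0=0$ and
$$A_k=\min\{J_k(\nu):\ J_j(\nu)\le A_j+\ln N\ \text{ for }0\le j<k\},\tag5$$
where $\nu$ ranges over laws of $(x_0,\dots,x_k)$.

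Informally, about $N\exp(A_j-J_j(\nu))$ members of generation $j$ have an ancestral line typical of $\nu$. The constraints say that such a line must have had at least one representative in every earlier generation. Without them, the minimum is $A_k^\infty$.

The program reduces to $k$ scalar variables. Write $Sh=-\ln(e^{-h}*\gamma)$. For *discount factors* $\theta=(\theta_0,\dots,\theta_{k-1})\in(0,1]^k$, put
$$h_k=0,\quad h_j=\theta_j\,(c+Sh_{j+1}),\qquad w_k=1,\quad w_j=w_{j+1}/\theta_j.\tag6$$
Let $\nu_\theta$ be the Markov chain with initial density proportional to $f_0e^{-h_0}$ and transition densities proportional to $\gamma(x_j-x_{j-1})e^{-h_j(x_j)}$.

*Theorem 1: Assume (A) and (B), and fix $k$. Program (5) has a unique minimizer $\nu^k$. For every deterministic 1-Lipschitz function $\varphi$,*
$$\hat A_k=A_k+O_P(\ell^{1/2}),\qquad \frac1N\sum_i\varphi(x_k^i)=E_{\nu^k}\varphi(x_k)+O_P(\ell^{1/4}).\tag7$$
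*Moreover,*
$$A_k=\max_{\theta}\Big\{-w_0\ln\int f_0e^{-h_0}-\sum_{j<k}(w_j-w_{j+1})(A_j+\ell)\Big\},\tag8$$
*and $\nu^k=\nu_\theta$ for every maximizer $\theta$.*

The proof is in Appendix A. Under (A) and (B), the natural scale is $\ell$ for changes of load and $\ell^{1/2}$ for displacements in a given direction. Both errors in (7) are of lower order.

## IV. The Population Size Required by the Infinite Model

Let $F_n$ be the law of $(x_0,\dots,x_n)$ proportional to $\exp(-\sum_{i<n}c(x_i))P_{[n]}$. Its last marginal is $f_n$. Its $j$th marginal $f_{j|n}$ is the density, in the infinite model, of the generation-$j$ ancestor of a member of generation $n$. Define
$$D_k=\max_{0\le j<n\le k}D(f_{j|n}\|f_j).\tag9$$

*Theorem 2: Fix $K$ and $k$, and consider any sequence of problems satisfying (A) and (B) with $N\to\infty$. Then*
$$\ln\bar g_j=\ln\int f_jg+o_P(\ln N)\quad\text{for all }j<k$$
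*if and only if $\limsup D_k/\ln N\le1$. In that case, the population average of a deterministic 1-Lipschitz function in any generation $n\le k$ is within $o_P(\ell^{1/2})$ of its mean under $f_n$.*

The proof is in Appendix B. The criterion can be computed from the infinite model alone. It asks that the present population be large enough to contain the ancestors of future populations.

## V. A Finite Population Performs a Discounted Newton Search

Let $c(x)=\frac12(x-x^*)^TQ(x-x^*)$ with $Q>0$.

### A. Iteration of the Mean

*Theorem 3: Assume (A) and (B), fix $k$, and let $\theta$ maximize (8). Starting from $\tilde\mu_0=\mu_0$ and $\tilde\Sigma_0=\Sigma_0$, define*
$$\begin{aligned}\tilde\mu_{j+1}&=\tilde\mu_j-\big(Q+(\theta_j\tilde\Sigma_j)^{-1}\big)^{-1}\nabla c(\tilde\mu_j),\\ \tilde\Sigma_{j+1}&=I+\big(Q+(\theta_j\tilde\Sigma_j)^{-1}\big)^{-1}.\end{aligned}\tag{10}$$
*In any fixed unit direction, the mean of generation $k$ differs from $\tilde\mu_k$ by $O_P(\ell^{1/4})$. If $\ln N\ge D_k$, one may take all $\theta_j=1$, and (10) is (2).*

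The proof is in Appendix C. Only a fraction $\theta_j$ of the covariance is available at step $j$. When $\theta_j\tilde\Sigma_jQ$ is small, the Hessian drops out of that step to first order. The factors depend on the target generation $k$, so the intermediate terms of (10) are auxiliary quantities.

### B. The Critical Population Size

For $q>0$, define
$$R(r)=q+\frac r{1+r},\qquad r_0=0,\quad r_{i+1}=R(r_i),\qquad p_\infty(q)=\frac{q+\sqrt{q^2+4q}}2.\tag{11}$$
The $r_i$ increase to $p_\infty$, the positive fixed point of $R$. Let $q_1,\dots,q_m$ be the eigenvalues of $Q$, put $p_i=p_\infty(q_i)$, and set
$$D_\infty=\frac12\sum_{i=1}^m\Big[\ln(2+p_i)-\frac{1+p_i}{2+p_i}\Big].\tag{12}$$

*Theorem 4: Fix $K$ and $\eta>0$. Let $m\to\infty$, with the eigenvalues of $Q$ in $[1/K,K]$. There are $k$ and $\eta'>0$ such that the following hold with probability tending to one.*

a) *If $m/K\le\ln N\le D_\infty-\eta m$ and the start satisfies (B), then $\bar g_j\le e^{-\eta'm}\int f_jg$ for some $j<k$.*

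b) *If $\ln N\ge D_\infty+\eta m$, $\mu_0=x^*$ and $0<\Sigma_0\le I$, then $\bar g_j=(1+o(1))\int f_jg$ uniformly for $j<e^{\eta'm}$.*

The proof is in Appendix D. Each term of (12) increases with $p_i$, so
$$e^{D_\infty}>(2/\sqrt e)^{m/2}=(1.1013\ldots)^m.\tag{13}$$
The base is approached as $\|Q\|\to0$. Thus no fixed reduction of the selection or mutation strength removes the exponential requirement. The right side of (13) is about $3$ for $m=10$ and about $2\times10^5$ for $m=128$, although such figures are only indicative for an asymptotic result.

## VI. Equilibrium on the Spherical Cost

Let $c(x)=q|x|^2/2$. The equilibrium load of the infinite model is $\frac m2\ln(1+p_\infty)$. Put $z(p)=(1+p)/(p(2+p))$ for $p>0$. For $0<p\le p_\infty$, define
$$a(p)=\ln(1+p)+\frac{q(1+p)-p^2}{p(2+p)},\qquad \Gamma(p)=\sum_{i:\,r_i<p}\int_{r_i}^p\Big(1-\frac{z(p)}{z(r)}\Big)\frac{dr}{1+r}.\tag{14}$$
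Appendix E shows that $\Gamma$ increases continuously and strictly from $0$ to $\Gamma(p_\infty)=2D_\infty/m$. It also shows that $a(p)>a(p_\infty)=\ln(1+p_\infty)$ for $p<p_\infty$. Define $p_N$ by
$$\Gamma(p_N)=\frac2m\min\{\ln N,\ D_\infty\}.\tag{15}$$

*Theorem 5: For $N\ge3$, the algorithm on the spherical cost has a unique stationary law, and converges to it in total variation from every initial population. Let $N\to\infty$, with $m$ and $q$ varying so that*
$$\ln N\le Km,\qquad 1/K\le qm/\ln N\le K.$$
*Then, under the stationary law,*
$$\frac{-\ln\bar g}{\frac m2\,a(p_N)}\longrightarrow1\quad\text{in probability.}\tag{16}$$

The proof is in Appendix E, together with the calculations for the following cases.

a) *Exponential populations.* Let $q$ be fixed and $\ln N/m\to\kappa>0$. The ratio of the equilibrium load to that of the infinite model tends to one exactly when $\kappa\ge D_\infty/m$. The threshold of Theorem 4 therefore governs the long run from every start.

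b) *Subexponential populations, such as $N=m^d$.* Let $\ln N=o(m)$ and $qm/\ln N\to b\in(0,\infty)$. Then
$$\frac{-\ln\bar g}m\to\frac b{4t_b},\qquad\text{where } t_b>0\text{ solves }\sum_{i\ge0}(t_b-ib)_+^2=4t_b.\tag{17}$$
The infinite model underestimates the load by a factor of order $\sqrt{m/\ln N}$.

c) *Weak selection.* In case a), let $q\to0$ after $N\to\infty$. For $2\kappa<\ln2-\frac12$, the ratio of the two loads tends to
$$\coth2\tau,\qquad\text{where }\ \tau\coth2\tau-\ln\cosh\tau-\tfrac12=2\kappa.\tag{18}$$
This ratio is asymptotic to $(48\kappa)^{-1/2}$ as $\kappa\to0$, and tends to one at the constant of (13).

## VII. Conclusion and Discussion

The results describe selection and mutation on both sides of the population size at which the infinite model breaks down.

- **Evolution of the population:** On convex costs satisfying (A) and (B), finite size adds one entropy constraint per generation to the infinite model.
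- **Newton search:** On quadratic costs, the multipliers of these constraints discount the covariance in the Newton recursion. For spectra bounded above and below, the critical size is exponential in the dimension, with an explicit exponent.
- **Equilibrium:** On the sphere, the stationary load is explicit throughout the range of Theorem 5.

Several questions are not settled here.

- **Long times for other costs:** The constants in Theorems 1–3 depend on the number of generations. The order-preserving map behind Theorem 5 uses spherical symmetry.
- **Multimodal costs:** Convexity provides the concentration estimates of Appendix A. We make no claim about (5) without it.
- **Crossover:** Our proofs follow single ancestral lines. With recombination, different coordinates can descend from different ancestors. The bound (13) is a baseline against which that advantage could be measured.

## APPENDICES

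We use the entropy inequality $E_\nu\varphi\le D(\nu\|\pi)+\ln E_\pi e^\varphi$. We also use three facts about a density $\pi\propto e^{-V}$ with $\nabla^2V\ge I/C$ [18]:

- $\operatorname{Var}_\pi\varphi\le CE_\pi|\nabla\varphi|^2$.
- $E_\pi e^{t(\varphi-E_\pi\varphi)}\le e^{Ct^2/2}$ for 1-Lipschitz $\varphi$.
- $W_2^2(\nu,\pi)\le2CD(\nu\|\pi)$, where $W_2$ is the quadratic Wasserstein distance.

Constants $C$ depend only on $K$ and $k$, and on $\varepsilon$ in statements of probability. We assume $\ell\ge1$.

### Appendix A. Proof of Theorem 1

For given $\theta$, define on paths
$$U_j=\ln\frac{d(\nu_\theta)_{[j]}}{dP_{[j]}}+\sum_{i<j}c(x_i),\qquad \omega=-\ln\int f_0e^{-h_0},\qquad\lambda_j=w_j-w_{j+1}.$$
The map $\theta\mapsto\lambda$ is a bijection from $(0,1]^k$ onto $[0,\infty)^k$. We have
$$U_0=\omega-h_0(x_0),\qquad U_{j+1}-U_j=h_j(x_j)/\theta_j-h_{j+1}(x_{j+1}).$$
Multiplying these by $w_0$ and $w_{j+1}$, respectively, and summing gives, for every path,
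$$U_k+\sum_{j<k}\lambda_jU_j=w_0\,\omega.\tag{A1}$$
Also $J_j(\nu)=E_\nu U_j+D(\nu_{[j]}\|(\nu_\theta)_{[j]})$ when $\nu$ has finite entropy. Hence $\nu_\theta$ is the unique minimizer of $J_k+\sum_j\lambda_jJ_j$, and the minimum is $w_0\omega$.

*Lemma 1: For every $\theta$ and $j\le k$, we have $0\le\nabla^2h_j\le kH$. Under $\nu_\theta$,*
$$E|\nabla h_j(x_j)|^2\le C\ell,\qquad\operatorname{Var}U_j\le C\ell,\qquad Ee^{t(\varphi(x_k)-E\varphi(x_k))}\le e^{Ct^2}$$
*for 1-Lipschitz $\varphi$.*

*Proof:* Suppose $0\le\nabla^2h\le kH$. Let $y$ have the law $T(x,\cdot)$ with density proportional to $\gamma(y-x)e^{-h(y)}$. The variance inequality gives $\operatorname{Cov}y\le I$. Differentiation gives
$$\nabla Sh(x)=E\nabla h(y)=x-Ey,\qquad\nabla^2Sh(x)=I-\operatorname{Cov}y=E\nabla^2h(y)-\operatorname{Cov}\nabla h(y).$$
By backward induction, $0\le\nabla^2h_j\le(k-j)H$.

Integration by parts gives
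$$E[\nabla h(y)\cdot(y-x+\nabla h(y))]=E\Delta h(y)\le kK\ell.$$
Convexity gives $\nabla h(y)\cdot(y-x)\ge\nabla h(x)\cdot(y-x)$. Therefore $E|\nabla h(y)|^2\le kK\ell+\nabla h(x)\cdot E\nabla h(y)$, and so
$$|\nabla Sh(x)|^2\le E|\nabla h(y)|^2\le|\nabla h(x)|^2+2kK\ell.$$
Put $\Omega=|\nabla c|^2+\ell$. Backward induction now gives $|\nabla h_j|^2+|\nabla Sh_j|^2\le C\Omega$.

By (A), $|\nabla c(y)-\nabla c(x)|^2\le K(y-x)^TH(y-x)$. The mean of the right side is at most $K(K|\nabla Sh(x)|^2+\operatorname{tr}H)$. Thus $T\Omega\le C\Omega$ for each transition of $\nu_\theta$.

For the initial law, apply the same calculation to $y\mapsto h_0(\mu_0+\Sigma_0^{1/2}y)$ at $x=0$. By (B), it gives $|Ex_0-\mu_0|^2\le C\ell$ and $\operatorname{Cov}x_0\le KI$. Hence $E\Omega(x_j)\le C\ell$ for all $j\le k$.

Finally, $\nabla T\varphi(x)=\operatorname{Cov}(\varphi(y),y)$, so
$$|\nabla T\varphi|^2\le\operatorname{Var}\varphi(y)\le T|\nabla\varphi|^2.$$
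Conditioning one step at a time gives $\operatorname{Var}\varphi(x_j)\le(K+j)E|\nabla\varphi(x_j)|^2$. It also gives the exponential bound, since $T$ preserves the class of 1-Lipschitz functions. Each $U_j$ is a sum of at most $k+1$ functions of single times whose squared gradients are at most $C\Omega$. This proves the variance bound. ∎

*Lemma 2: There are $\delta=\delta(K,k)>0$ and a law $\nu^\circ$ with*
$$J_j(\nu^\circ)\le A_j+\ell-2\delta\ell\quad(j<k),\qquad J_k(\nu^\circ)\le A_k^\infty+C\ell.\tag{A2}$$
*For $0\le\tau\le\delta\ell$, tighten the constraints in (5) to $J_j\le A_j+\ell-\tau$. The resulting program has a unique minimizer, of the form $\nu_\theta$ with $w_0\le C$, and its value is at most $A_k+C\tau$. Formula (8) holds, and $\nu^k=\nu_\theta$ for each maximizer in (8).*

*Proof:* We have
$$J_j(\nu)=A_j^\infty+D(\nu_{[j]}\|F_j).\tag{A3}$$
So each $J_j$ is convex and weakly lower semicontinuous, and $J_k$ is strictly convex with compact sublevel sets. A unique minimizer exists as soon as some feasible law has finite $J_k$.

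Adding a constant to $c$ shifts $J_j$, $A_j$ and $A_j^\infty$ equally, so assume $c(\mu_0)=0$. With $y=x-\mu_0$,
$$\nabla c(\mu_0)\cdot y\le c(x)\le\nabla c(\mu_0)\cdot y+\tfrac12y^THy.$$
Gaussian integration gives $E_P\exp(-2\sum_{i<j}c(x_i))\le e^{C\ell}$ and $E_P\exp(c(x_j)/C)\le e^{C\ell}$. By the entropy inequality,
$$J_j(\nu)\ge\tfrac12D(\nu_{[j]}\|P_{[j]})-C\ell,\qquad E_\nu c(x_j)\le C\big(D(\nu_{[j]}\|P_{[j]})+\ell\big).$$
In particular, $A_j\ge A_j^\infty\ge-C\ell$. Also, if $J_j(\nu)\le C\ell$, appending an independent standard Gaussian step gives $J_{j+1}\le C'\ell$.

We prove (A2) by induction. For $k=0$, take $\nu^\circ=f_0$. Given $\nu^\circ$ for $k$, take the mixture $(1-\alpha)\nu^k+\alpha\nu^\circ$ with a small constant $\alpha>0$. It satisfies $J_j\le A_j+\ell-2\alpha\delta\ell$ for $j<k$, and $J_k\le A_k+\ell/2$. Appending a Gaussian step proves (A2) for $k+1$, with a smaller $\delta$.

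The mixture with $\alpha=\tau/(2\delta\ell)$ is feasible for the tightened program, so its value is at most $A_k+C\tau$. The law $\nu^\circ$ is strictly feasible. The multiplier theorem for convex programs [19, Sec. 8.3] therefore gives $\lambda\ge0$ such that the value equals
$$\min_\nu\Big\{J_k(\nu)+\sum_{j<k}\lambda_j\big(J_j(\nu)-A_j-\ell+\tau\big)\Big\},$$
and the constrained minimizer attains this minimum. That minimizer is thus $\nu_\theta$. Evaluating at $\nu^\circ$ gives $\delta\ell\sum_j\lambda_j\le C\ell$, so $w_0=1+\sum_j\lambda_j\le C$.

For $\tau=0$, the displayed minimum is the expression in (8), and it is at most $A_k$ for every $\lambda\ge0$. Whenever it equals $A_k$, it is attained at $\nu^k$, so $\nu^k=\nu_\theta$. ∎

We now turn to the population. Let $X_j^i$ be the ancestral path of $x_j^i$, and put
$$\xi_j^i=N^{-1}\exp\big(U_j(X_j^i)-\hat A_j\big),\qquad M_j=\sum_i\xi_j^i,\qquad M_{-1}=1.$$
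Given the history through generation $j-1$, the number $\hat A_j$ is known and the paths $X_j^i$ are independent and identically distributed.

A parent $x$ is chosen with probability $g(x)/(N\bar g_{j-1})$. The factor $g(x)$ cancels the new cost term in $U_j$, and $\bar g_{j-1}$ cancels the new term in $\hat A_j$. The conditional mean of $\sum_i\xi_j^i\varphi(X_j^i)$ is therefore $\sum_i\xi_{j-1}^i(T\varphi)(X_{j-1}^i)$, where $T$ extends a path by one step of $\nu_\theta$. Hence $M_j$ is a martingale, and for nonnegative $\varphi$,
$$E\sum_i\xi_j^i\varphi(X_j^i)=E_{\nu_\theta}\varphi.\tag{A4}$$

We prove the first part of (7) by induction on $k$. The case $k=0$ is trivial.

*Lower bound.* Take $\theta$ from Lemma 2 with $\tau=0$. By Markov's inequality, with probability tending to one, $M_j\le e^{\sqrt\ell}$ for all $j\le k$. Together with the induction hypothesis, this gives, with probability at least $1-\varepsilon$,
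$$U_j(X_j^i)\le A_j+\ell+C\sqrt\ell\qquad\text{for all }i\text{ and all }j<k.$$
By (8), the right side of (A1) is $A_k+\sum_j\lambda_j(A_j+\ell)$. Each initial segment of $X_k^i$ is the ancestral path of an earlier member. Since $\sum_j\lambda_j\le C$,
$$U_k(X_k^i)\ge A_k-C\sqrt\ell\qquad\text{for all }i.\tag{A5}$$
Now $M_k\le e^{\sqrt\ell}$ yields $\hat A_k\ge A_k-C\sqrt\ell$.

*Upper bound.* Choose $C_1$ so that the events $\mathcal E_j=\{\hat A_j\ge A_j-C_1\sqrt\ell\}$, $j\le k$, all hold with probability at least $1-\varepsilon$. For a large constant $r$, take $\theta$ from Lemma 2 with $\tau=(C_1+r+1)\sqrt\ell$. For large $N$ we have $J_j(\nu_\theta)\le A_j+\ell-\tau$ for every $j\le k$, including $j=k$.

Call a path *bad at time $j$* if $U_j>J_j(\nu_\theta)+r\sqrt\ell$. By Lemma 1, this has $\nu_\theta$-probability at most $C_0/r^2$, where $C_0=C_0(K,k)$.

On $\mathcal E_j$, a path that is not bad has $\xi_j^i\le e^{-\sqrt\ell}$. The contribution of these paths to $M_j$ thus has conditional variance at most $e^{-\sqrt\ell}M_{j-1}$. Bounding the bad paths by (A4) gives
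$$E\big[1_{\mathcal E_j}|M_j-M_{j-1}|\big]\le e^{-\sqrt\ell/2}+2C_0/r^2.\tag{A6}$$
For large $r$ and $N$, with probability at least $1-2\varepsilon$, we have $M_k\ge3/4$ and bad paths contribute at most $1/4$ to $M_k$. Then
$$\tfrac12\le\exp\big(J_k(\nu_\theta)+r\sqrt\ell-\hat A_k\big).$$
Since $J_k(\nu_\theta)\le A_k+C\tau$, this gives $\hat A_k\le A_k+C\sqrt\ell$.

*Population averages.* Return to $\tau=0$. By (A5) and the upper bound, $\xi_k^i\ge e^{-C\sqrt\ell}/N$ for all $i$ with probability at least $1-\varepsilon$. Apply (A4), Lemma 1 and Markov's inequality with $t=\pm\ell^{1/4}$. With probability at least $1-2\varepsilon$,
$$\frac1N\sum_i\exp\big(t(\varphi(x_k^i)-E_{\nu^k}\varphi(x_k))\big)\le e^{C\sqrt\ell}$$
for both signs. Jensen's inequality gives the second part of (7). **Q.E.D.**

### Appendix B. Proof of Theorem 2

Put $B_n=A_n-A_n^\infty\ge0$ and $B=\max_{n\le k}B_n$. By Theorem 1, the stated agreement of mean fitnesses is equivalent to $B=o(\ell)$. By (A3),
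$$B_n=\min\{D(\nu\|F_n):\ D(\nu_{[j]}\|F_j)\le B_j+\ell\ \text{ for }j<n\}.$$

The law $F_n$ is $\nu_\theta$ with horizon $n$ and all $\theta_j=1$. For that choice,
$$\rho_j:=\ln\frac{d(F_n)_{[j]}}{dF_j}=A_n^\infty-A_j^\infty-h_j(x_j)=\ln\frac{f_{j|n}}{f_j}(x_j).\tag{B1}$$
Hence $D((F_n)_{[j]}\|F_j)=D(f_{j|n}\|f_j)$.

Suppose $D_k\le(1+\eta)\ell$ with $\eta\ge0$ small. Mix $F_n$ with the law $\nu^\circ$ of (A2) for horizon $n$, giving the latter weight $\eta/(2\delta)$. The mixture is feasible, so $B_n\le C\eta\ell$. This proves sufficiency.

For the converse, $P_{[n]}$ is Gaussian with covariance at most $CI$, and $c$ is convex. The transport inequality therefore gives $W_2^2(\nu^n,F_n)\le CB_n$. By Lemma 1,
$$h_j(y)\le h_j(x)+\nabla h_j(x)\cdot(y-x)+C|y-x|^2,\qquad E_{F_n}|\nabla h_j(x_j)|^2\le C\ell.$$
The entropy inequality and an optimal coupling now give
$$B_j+\ell\ge D(\nu^n_{[j]}\|F_j)\ge E_{\nu^n}\rho_j\ge D(f_{j|n}\|f_j)-C\sqrt{\ell B_n}-CB_n.$$
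Therefore
$$D_k\le\ell+C\sqrt{\ell B}+CB,\tag{B2}$$
which proves necessity. The last assertion follows from (7) and $W_2^2(\nu^n,F_n)\le CB_n$. **Q.E.D.**

### Appendix C. Proof of Theorem 3

The law $\nu_\theta$ minimizes $J_k+\sum_j\lambda_jJ_j$, in particular among its translates by deterministic paths. Since $P$ is Gaussian and $c$ is quadratic, its mean path $(y_0,\dots,y_k)$ minimizes
$$\frac{w_0}2(y_0-\mu_0)^T\Sigma_0^{-1}(y_0-\mu_0)+\sum_{j<k}w_{j+1}\Big[c(y_j)+\frac12|y_{j+1}-y_j|^2\Big].$$

Eliminate $y_0,y_1,\dots$ in turn. Suppose that the terms treated before step $j$ leave $\frac{w_j}2(y_j-\tilde\mu_j)^T\tilde\Sigma_j^{-1}(y_j-\tilde\mu_j)$ plus a constant. Since $w_j=w_{j+1}/\theta_j$, adding $w_{j+1}c(y_j)$ gives a quadratic with minimizer $\tilde\mu_{j+1}$ and Hessian $w_{j+1}(Q+(\theta_j\tilde\Sigma_j)^{-1})$.

Adding $\frac12w_{j+1}|y_{j+1}-y_j|^2$ and minimizing over $y_j$ leaves the assumed form at index $j+1$. Hence $y_k=\tilde\mu_k$, and (7) applies to linear $\varphi$.

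If $\ell\ge D_k$, then $F_k$ is feasible. So $A_k=A_k^\infty$, which is the value in (8) when all $\theta_j=1$. **Q.E.D.**

### Appendix D. Proof of Theorem 4

In (B1), $h_j$ is a quadratic centered at $x^*$. Its Hessian $G_{n-j}$ has the eigenvectors of $Q$ and the eigenvalues $r_{n-j}(q_i)$. Let $\beta_1,\dots,\beta_m$ be the eigenvalues of $\Sigma_jG_{n-j}$. The Gaussian entropy formula gives
$$D(f_{j|n}\|f_j)\ge\frac12\sum_i\Big[\ln(1+\beta_i)-\frac{\beta_i}{1+\beta_i}\Big],\tag{D1}$$
with equality if $\mu_0=x^*$. The bracket is increasing in $\beta_i$.

The covariance map in (2) preserves the matrix order. Its fixed point $\Sigma_\infty$ has the eigenvectors of $Q$ and the eigenvalues $1+1/p_i$. In one dimension, the quantity $q+1/\Sigma_j$ evolves by $R$, which contracts $[q,\infty)$ by the factor $(1+q)^{-2}$.

Since $I\le\Sigma_1\le I+Q^{-1}$, it follows that $\Sigma_j\to\Sigma_\infty$ in operator norm, at a rate depending only on $K$. Likewise $r_n(q_i)\to p_i$ uniformly. As $j$ and $n-j$ grow, the suitably ordered $\beta_i$ therefore tend uniformly to $1+p_i$.

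a) By (D1), there is $k=k(K,\eta)$ with $D_k\ge D_\infty-\eta m/2\ge\ell+\eta m/2$. Here $\ell$ is of order $m$, and (A) holds with $K^2$ in place of $K$. By (B2), $B$ is at least a constant multiple of $m$. So is one of the increments $B_{j+1}-B_j$. Theorem 1 completes the proof.

b) Now $\Sigma_j\le\Sigma_\infty$ and $r_n(q_i)\le p_i$, so $D(f_{j|n}\|f_j)\le D_\infty$ for all $j\le n$. Under $F_n$,
$$\rho_j-E\rho_j=\tfrac12\sum_i\alpha_i(1-Z_i^2),\qquad\alpha_i=\frac{\beta_i}{1+\beta_i}\le1,$$
with independent standard normal $Z_i$. The moment generating function is at most $e^{t^2m/4}$ for $t\ge0$. Hence
$$F_n\{\rho_j>D_\infty+\eta m/2\}\le e^{-\eta^2m/4}.$$

Put $Y_j=\exp(A_j^\infty-\hat A_j)$, and use the martingale of Appendix A with horizon $n$ and all $\theta_j=1$. Then $\xi_j^i=Y_je^{\rho_j(x_j^i)}/N$ and $M_n=Y_n$. In particular, $EY_j=1$ for every $j$.

Split $M_j$ as in (A6), now at $\rho_j=D_\infty+\eta m/2$. The lower part has conditional variance at most $e^{-\eta m/2}Y_jM_{j-1}$, and $E\sqrt{Y_jM_{j-1}}\le1$. Thus
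$$E|Y_n-1|\le(n+1)\big(e^{-\eta m/4}+2e^{-\eta^2m/4}\big).$$
For small $\eta'$, Markov's inequality and a union bound give $|Y_n-1|\le e^{-\eta'm}$ for all $n\le e^{\eta'm}+1$, with probability tending to one. Finally, $\bar g_j/\int f_jg=Y_{j+1}/Y_j$. **Q.E.D.**

### Appendix E. Proof of Theorem 5

*Step 1: The functions $a$ and $\Gamma$.* For $z\ge0$, put
$$\psi_z(r)=z\,(R(r)-r)+\ln(1+r),\qquad\text{so that}\qquad\psi_z'(r)=\frac{1-z/z(r)}{1+r}.$$
The function $z(r)$ is strictly decreasing. Hence $\psi_{z(p)}$ has its unique maximum at $p$, with value $a(p)$. Comparing with $r=p_\infty$ gives $a(p)>\ln(1+p_\infty)$ for $p<p_\infty$. Also
$$\Gamma(p)=\sum_{i:\,r_i<p}\big[a(p)-\psi_{z(p)}(r_i)\big].\tag{E1}$$
By (14), $\Gamma$ is strictly increasing and continuous, with $\Gamma(0+)=0$. Continuity at $p_\infty$ follows by monotone convergence.

With $s=1+1/p_\infty$, direct expansion gives $(1+r)(1+sR(r))=(1+p_\infty)(1+sr)$. The following sum therefore telescopes:
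$$\sum_{i\ge0}\big[\ln(1+p_\infty)-\psi_z(r_i)\big]=\ln(2+p_\infty)-zp_\infty.\tag{E2}$$
Taking $z=z(p_\infty)$ gives $\Gamma(p_\infty)=2D_\infty/m$.

*Step 2: Stationarity and tightness.* Put $\kappa=\ell/m$, $b=q/\kappa$ and $u_k^i=|x_k^i|^2/(2m)$, so that $g=N^{-bu}$. Define
$$n_k=\min_iu_k^i,\qquad\zeta_k=\kappa n_k,\qquad d_k=n_{k+1}-n_k.$$

Let $Z_i$ be the component of the $i$th mutation along its parent, using any fixed direction if the parent is zero. Let $\chi_i$ be the squared norm of the remaining components. These variables are independent of each other and of the parents.

Let $I$ minimize $Z_i$, and let $n_k+v$ be the $u$-value of the parent of offspring $I$. Given the present generation, $v\ge0$ is independent of $Z_I$, and $\Pr\{v>s\}\le N^{1-bs}$. Thus $v$ has bounded moments. Considering offspring $I$ for the upper bound and all offspring for the lower bound,
$$-\max_i|Z_i|\sqrt{2\zeta_k/\ell}\ \le\ d_k\ \le\ v+Z_I\sqrt{2(\zeta_k+\kappa v)/\ell}+\frac{Z_I^2+\chi_I}{2m}.$$
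Gaussian extremes satisfy $EZ_I\le-\sqrt\ell/C$ and $E\max_i|Z_i|^4\le C\ell^2$. With $E_k$ denoting expectation given generation $k$, it follows that
$$E_kd_k\le C-\sqrt{\zeta_k}/C,\qquad E_kd_k^2\le C(1+\zeta_k).\tag{E3}$$

The chain has a positive transition density. With probability at least $N^{-N}$, every offspring chooses the best member as parent. So on each set $\{n_k\le\text{const}\}$, the transition laws dominate a common nonzero measure.

By (E3), the nonnegative function $n_k$ has bounded drift from above, and drift at most $-1$ outside such a set. Foster's criterion gives a unique stationary law and convergence in total variation from every state. The comparison theorem, applied to (E3), gives $E\sqrt{\zeta_k}\le C$ under that law [20, Theorems 11.3.4, 13.0.1 and 14.3.7]. From now on the chain is stationary and indexed by $k\in\mathbb Z$. Both $\zeta_k$ and $d_k$ are tight.

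Define
$$L_k(t)=\frac1\ell\ln\sum_iN^{-t(u_k^i-n_k)}.$$
This is a convex nonincreasing function from $(0,\infty)$ to $[0,1]$. Such functions form a compact metric space under locally uniform convergence. The load satisfies
$$-\frac1m\ln\bar g_k=b\zeta_k+\kappa\,(1-L_k(b)).\tag{E4}$$

It suffices to prove (16) along subsequences on which $\kappa$ and $b$ converge and $(L_k,\zeta_k,d_k)_{k\in\mathbb Z}$ converges in law. We use the same letters for the limits. The limit process is stationary, and $\zeta_{k+1}=\zeta_k+\kappa d_k$.

*Step 3: The limit obeys a deterministic recursion.* Before passing to the limit, put $\tilde L_k(t)=\ell^{-1}\ln E_k\sum_iN^{-t(u_{k+1}^i-n_k)}$. A Gaussian integral gives
$$\tilde L_k(t)=1+L_k\Big(b+\frac t{1+\kappa t}\Big)-L_k(b)+\frac{\zeta_kt^2}{1+\kappa t}-\frac{\ln(1+\kappa t)}{2\kappa}.\tag{E5}$$
In the limit we define $\tilde L_k$ by (E5), reading the last fraction as $t/2$ if $\kappa=0$. It is convex on $[0,\infty)$, equals $1$ at $0$, and has a finite right derivative there.

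Before the limit, the sum $\sum_iN^{-t(u_{k+1}^i-n_k)}$ equals $N^{L_{k+1}(t)-td_k}$ and has conditionally independent terms. It exceeds $N^\varepsilon$ times its conditional mean with probability at most $N^{-\varepsilon}$.

For a lower bound we use the von Bahr–Esseen inequality [21]: $E|\sum Y_i|^\alpha\le2\sum E|Y_i|^\alpha$ for independent centered $Y_i$ and $1\le\alpha\le2$. It shows that the sum falls below half its conditional mean with conditional probability at most
$$32\,N^{\tilde L_k(\alpha t)-\alpha\tilde L_k(t)}.$$

Apply these bounds for rational $t,\alpha,\varepsilon$, and use the portmanteau theorem and continuity. Almost surely in the limit,
$$L_{k+1}(t)-td_k\le\tilde L_k(t)\qquad(t>0),$$
with equality whenever $\tilde L_k(\alpha t)<\alpha\tilde L_k(t)$ for some $\alpha\in(1,2]$.

The ratio $\tilde L_k(t)/t$ is a convex function of $1/t$ and tends to $\infty$ as $t\to0$. It therefore decreases strictly up to its first minimizer $t^*$, where $t^*=\infty$ if there is no minimizer. Hence
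$$L_{k+1}(t)=\tilde L_k(t)+td_k\qquad\text{for all finite } t\in(0,t^*].\tag{E6}$$
In particular, every $L_k$ has $L_k(0+)=1$ and a bounded derivative.

Put $e_k=\sup_{t>0}(-\tilde L_k(t)/t)$. Since $L_{k+1}\ge0$, we have $d_k\ge e_k$. We claim that equality holds.

Let $V_k<\infty$ be the sum of the jumps of $L_k'$ on $(0,\infty)$. By (E5), the jumps of $\tilde L_k'$ sum to at most $V_k$. If $t^*=\infty$, then (E6) and the boundedness of $L_{k+1}$ give $d_k=e_k$ and $V_{k+1}\le V_k$.

If $t^*<\infty$, let $V^-$ be the sum of the jumps of $\tilde L_k'$ on $(0,t^*)$. The function $\tilde L_k(t)+te_k$ is minimal at $t^*$, so $\tilde L_k'(t^*+)\ge-e_k$. Also $L_{k+1}'$ is nondecreasing and nonpositive. These facts give
$$V_k\ge V^--e_k-\tilde L_k'(t^*-),\qquad V_{k+1}\le V^--d_k-\tilde L_k'(t^*-).$$

In both cases, $V_{k+1}\le V_k-(d_k-e_k)$. A stationary nonincreasing real sequence is almost surely constant. Hence $d_k=e_k$, as claimed. If $t^*<\infty$, then $L_{k+1}(t^*)=0$, and so $L_{k+1}$ vanishes on $[t^*,\infty)$.

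In terms of the right derivatives $s_k=-L_k'$ and $\tilde s_k=-\tilde L_k'$, we have shown that
$$s_{k+1}+d_k=\max\{\tilde s_k,d_k\},\qquad d_k=\sup_{t>0}\frac1t\Big(\int_0^t\tilde s_k-1\Big).\tag{E7}$$
Both right sides are nondecreasing in $\tilde s_k$.

*Step 4: The case $\kappa>0$.* Put $n_k=\zeta_k/\kappa$ and $y_k=s_k+n_k$. By (E5) and (E7), $y_{k+1}=\mathcal Ty_k$, where
$$\mathcal Ty=\max\Big\{\tilde y,\ \sup_{t>0}\frac1t\Big(\int_0^t\tilde y-1\Big)\Big\},\qquad\tilde y(t)=\frac{y\big(b+t/(1+\kappa t)\big)}{(1+\kappa t)^2}+\frac1{2(1+\kappa t)}.$$
For bounded $y\ge0$, the supremum is attained at a finite positive $t$, because $\tilde y\to0$ and $\int_0^\infty\tilde y=\infty$.

Suppose two such functions are at distance $\Delta>0$ in the supremum norm on $[b,\infty)$. Their transforms $\tilde y$ differ at $t$ by at most $\Delta/(1+\kappa t)^2$. The two suprema differ by at most $\Delta/(1+\kappa t_0)$, where $t_0>0$ is the smaller of two maximizers. So $\mathcal T$ strictly reduces the distance.

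The distances between $y_k$ and $y_{k+1}$ form a stationary nonincreasing sequence, and must therefore vanish. Since $\mathcal Ty$ depends only on the restriction of $y$ to $[b,\infty)$, all the $y_k$ coincide. Thus $L_k=L$, $\zeta_k=\zeta$ and $d_k=0$.

Put $\Lambda(r)=2\kappa L(r/\kappa)$, $z=2\zeta/\kappa$ and $p=\kappa t^*$. Let $a^*$ be twice the right side of (E4). By (E5),
$$2\kappa\tilde L(r/\kappa)=\Lambda(R(r))+a^*-\psi_z(r).\tag{E8}$$
By Step 3, this expression is nonnegative and equals $\Lambda(r)$ on $[0,p]$. Also $\Lambda(0)=2\kappa$, and $\Lambda=0$ on $[p,\infty)$.

Suppose $p<p_\infty$. Then $R(r)>p$ for $r$ near $p$, so $a^*-\psi_z$ has a local minimum of zero at $p$. Therefore $z=z(p)$ and $a^*=a(p)$. Summing (E8) over the $r_i<p$ and using (E1) gives $2\kappa=\Gamma(p)$.

Suppose $p\ge p_\infty$. Evaluating (E8) at $p_\infty$ gives $a^*=\ln(1+p_\infty)$. Taking left derivatives there gives $\Lambda'(p_\infty-)=z-z(p_\infty)$, so $z\le z(p_\infty)$. Summing (E8) over all the $r_i$ and using (E2) gives
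$$2\kappa=\Lambda(p_\infty)+\ln(2+p_\infty)-zp_\infty\ge\Gamma(p_\infty).$$

In both cases, $a^*$ is the value of $a$ at the solution of (15) for the limiting parameters. That solution is continuous in $(q,\kappa)$, since $\Gamma$ is strictly increasing in $p$ and jointly continuous in $(p,q)$ for $p<p_\infty(q)$. This proves (16) when $\kappa>0$.

*Step 5: The case $\kappa=0$.* Now $\zeta_k=\zeta$ does not depend on $k$. For $k\ge0$, put $y_k=s_k+d_0+\dots+d_{k-1}$. Again $y_{k+1}=\mathcal Ty_k$, now with
$$\tilde y(t)=y(t+b)-2\zeta t+\tfrac12.$$
This map preserves order and commutes with adding constants. It is therefore nonexpansive in the supremum norm, as in [22].

For $\zeta>0$, let $t_\zeta>0$ solve $\zeta\sum_{i\ge0}(t_\zeta-ib)_+^2=1$, and put
$$W(t)=2\zeta\sum_{i\ge0}(t_\zeta-t-ib)_+,\qquad v(\zeta)=\tfrac12-2\zeta t_\zeta.$$
Then $\tilde W-v$ equals $W$ on $[0,t_\zeta]$ and is negative beyond, and $\int_0^\infty W=1$. Hence $\mathcal TW=W+v(\zeta)$. For $\zeta=0$, the same identity holds with $W=0$ and $v(0)=\frac12$.

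It follows that $\sup|y_k-W-kv(\zeta)|\le\sup|s_0-W|<\infty$. Letting $t\to\infty$ and then $k\to\infty$ gives
$$\frac1k(d_0+\dots+d_{k-1})\to v(\zeta)\quad\text{almost surely.}\tag{E9}$$

Let $\varphi$ be smooth with compact support, and let $F'=\varphi$. For $\zeta,\zeta'\ge0$,
$$|F(\zeta')-F(\zeta)-\varphi(\zeta)(\zeta'-\zeta)|\le C_\varphi\frac{(\zeta'-\zeta)^2}{1+\zeta}.$$
Before the limit, stationarity gives $EF(\zeta_1)=EF(\zeta_0)$. By (E3), $E[\varphi(\zeta_0)d_0]=O(\kappa)$, and $\varphi(\zeta_0)d_0$ is bounded in $L^2$.

In the limit, therefore, $E[\varphi(\zeta)d_k]=0$ for every $k$, with a uniform $L^2$ bound. By (E9), $E[\varphi(\zeta)v(\zeta)]=0$. Since $\varphi$ is arbitrary, $v(\zeta)=0$ almost surely.

The function $\Phi(t)=t^{-1}\sum_{i\ge0}(t-ib)_+^2$ increases strictly from $0$ to $\infty$, and $v(\zeta)=\frac12-2/\Phi(t_\zeta)$. Hence $t_\zeta$ is the number $t_b$ of (17), and $\zeta=1/(4t_b)$. With (E4), this proves (17).

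To compare with (16), let $\kappa\to0$ in (14). Then $r_i/\kappa\to ib$, $p_\infty/\kappa\to\infty$, and
$$\frac{\Gamma(\kappa t)}\kappa\to\sum_{i:\,ib<t}\int_{ib}^t\Big(1-\frac rt\Big)dr=\frac{\Phi(t)}2.$$
So $p_N/\kappa\to t_b$ and $a(p_N)/2\to b/(4t_b)$. This proves (16) when $\kappa=0$. **Q.E.D.**

*Derivation of (18).* As $q\to0$, the sequence $r_i/\sqrt q$ is a consistent Euler scheme with step $\sqrt q$ for $y'=1-y^2$, $y(0)=0$. Take $p=\sqrt q\tanh\tau$. Then $a(p)/a(p_\infty)\to\coth2\tau$, and the sum in (14) converges as a Riemann sum:
$$\Gamma(p)\to\int_0^\tau\frac{(\tanh\tau-\tanh s)^2}{2\tanh\tau}\,ds=\tau\coth2\tau-\ln\cosh\tau-\tfrac12.$$
This function increases strictly from $0$ to $\ln2-\frac12$, and is asymptotic to $\tau^2/6$ at zero.
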